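# When Chance Information Admits a Semidefinite Formulation, with Applications to Robust Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, He and Zhang showed that robust portfolio selection with known mean and covariance remains a semidefinite program (SDP) after two chance inequalities are added, one linear and one convex quadratic. We ask what limits this result, and find that the limit is a matter of curvature. First, under a Slater condition, any number $m$ of convex quadratic chance inequalities with positive probability levels leads to an exact SDP. Its size is exponential in $m$, and size $2^{\Omega(m^{2/13})}$ is sometimes necessary. Second, suppose that the boundaries of two events cross transversally, and that one of the two quadratic functions is strictly concave in a direction tangent to both. Then the moments consistent with the chance information have no semidefinite representation whose size is bounded over the probability levels. This already happens with three assets, one quadratic inequality and one linear inequality. For half-spaces, ellipsoids and exteriors of ellipsoids in dimension at least three, under the Slater and transversality conditions, we obtain a dichotomy: either the plain S-procedure is exact, or no formulation of bounded size exists. The same obstruction rules out semidefinite representations of the moment hulls of a ball with two intersecting cuts in dimension at least four, and of an explicit intersection of two ellipsoids.

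**Keywords:** Portfolio selection, robust optimization, chance information, S-lemma, semidefinite representation.

## 1 Introduction

An investor who trusts only the mean and the covariance of the returns has to guard against some rather implausible distributions. Estimates of a few probabilities, such as the chance of a fall in an index or of a turbulent market, can exclude many of them. The question is whether the resulting robust model can still be handed to a conic solver.

For information of the form $\mathrm{Prob}\{\xi^{\mathrm T}A\xi+a^{\mathrm T}\xi>r\}\le\beta$, Chen, He and Zhang [6, Section 5] gave an SDP in two cases. One is a single inequality with arbitrary $A$, which they handled by the S-lemma. The other is an inequality with $A\succeq0$ together with a linear one, for which they used the extended S-lemma of Sturm and Zhang [16]. In this paper we ask whether the restriction to two inequalities, and the assumption $A\succeq0$, belong to the proof or to the problem.

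Semidefinite formulations of moment bounds are well studied; see Bertsimas and Popescu [1], Vandenberghe, Boyd and Comanor [18], and recently Unluturk, Padmanabhan and Natarajan [17]. Wiesemann, Kuhn and Sim [19] allowed probability bounds on many sets under a nesting condition, and proved NP-hardness without it. Such hardness results concern growing instances. They do not decide whether a given pair of events can be handled by some SDP.

The tools for that question go back to Scheiderer [14], who found the first convex semialgebraic sets with no semidefinite representation. Fawzi [8] developed the method further, and Bodirsky, Kummer and Thom [3] proved that the copositive cone of order five is another example. The copositive obstruction is not available for linear chance information. As we shall see, positive probability levels force every quadratic function in the dual constraints to be convex, and convex functions cause no difficulty on polyhedra. We therefore need an obstruction that involves only convex functions and only two constraints.

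The paper is organized as follows. Section 2 defines a semidefinite formulation: the moments enter linearly, the probability levels may enter in any way, and the size is bounded over the levels. Section 3 shows, under a Slater condition, that any number of convex inequalities can be handled, together with certain nonconvex ones whose boundaries meet no other boundary. This part is elementary.

Section 4 contains the main result: a single transversal crossing with a concave tangent direction excludes every semidefinite formulation. As in [14, 8], we turn a representation into sums of squares and rescale at a generic point. Fractional powers then appear, as they do in [3]. The new step is that, at a concave boundary, the limiting certificate has to be an S-lemma certificate with a *bounded* multiplier. A second constraint makes this multiplier change its value at arbitrarily many scales, which a finite-dimensional space of functions cannot accommodate.

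Section 5 gives the dichotomy and the exact replacement for the assumption $A\succeq0$ when there are at least three assets. It also gives consequences for the extended Chebyshev bound of [6] and for two trust-region problems.

## 2 Chance Information and Semidefinite Representations

Let $\xi\in\Re^n$ be the vector of returns, and let
$$q_i(\xi)=\xi^{\mathrm T}A_i\xi+a_i^{\mathrm T}\xi-r_i,\qquad i=1,\dots,m,$$
with $A_i$ symmetric. We work with the mean $\mu$ and the second moment matrix $\Sigma=\Gamma+\mu\mu^{\mathrm T}$, where $\Gamma$ is the covariance matrix. For $\beta\in(0,1]^m$, the ambiguity set is
$$D(\mu,\Sigma,\beta)=\{\pi\mid \mathsf E_\pi[\xi]=\mu,\ \mathsf E_\pi[\xi\xi^{\mathrm T}]=\Sigma,\ \pi\{q_i>0\}\le\beta_i\text{ for all }i\}.$$
The choice $\beta_i=1$ drops the $i$th inequality. As in [6], we make the following standing assumption.

**Assumption 2.1.** *There is $\bar\xi\in\Re^n$ with $q_i(\bar\xi)<0$ for all $i$.*

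Let $\mathcal C_\beta$ be the closure of the set of $(\mu,\Sigma)$ for which $D(\mu,\Sigma,\beta)\neq\emptyset$. It is convex and has nonempty interior. By a *quadratic* we mean a polynomial of degree at most two. The expected value of a quadratic $f$ is an affine function of the moments, which we denote by $f[\mu,\Sigma]$.

A set has a *semidefinite representation of size $d$* if it is the projection of a set defined by linear equations and one $d\times d$ linear matrix inequality (LMI). Affine sections and affine images do not increase the size.

**Definition 2.2.** Let $\mathrm{sd}(\beta)$ be the least size of a semidefinite representation of $\mathcal C_\beta$, and $\infty$ if there is none. The events $\{q_i>0\}$ *admit a semidefinite formulation* if $\sup_{\beta\in(0,1]^m}\mathrm{sd}(\beta)<\infty$.

For a linear space $V$ of real functions on a set, $\mathrm{SOS}(V)$ denotes the sums of squares of elements of $V$. The next lemma is standard [10, 14]. A proof is included in Appendix A.

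**Lemma 2.3.** *Let a nonempty set $\mathcal S$ have a semidefinite representation of size $d$.*

*(a) The cone of affine functions that are nonnegative on $\mathcal S$ has a representation of size at most $d+1$.*

*(b) The closure of $\mathcal S$ has a representation of size at most $d+2$.*

*(c) There is a space $V$ of functions on $\mathcal S$, of dimension at most $d^2+1$, such that every affine function nonnegative on $\mathcal S$ belongs to $\mathrm{SOS}(V)$.*

**Remark 2.4.** In the SDPs of [6, Section 5.1], the moments appear only in the objective, and linearly. The program is bounded for consistent moments and unbounded outside $\mathcal C_\beta$. By Lemma 2.3(a) and (b), any program of size $d$ with these properties gives $\mathrm{sd}(\beta)\le d+3$. Hence a lower bound on $\mathrm{sd}(\beta)$ applies to all such programs, whatever the utility function.

## 3 Robust Portfolio Selection with Many Chance Inequalities

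### 3.1 An Exact Semidefinite Program

We write $f\succeq0$ if the quadratic $f$ is nonnegative on $\Re^n$. This is an LMI of order $n+1$ in the coefficients of $f$. The S-lemma [13] states that if a quadratic $q$ is negative somewhere and $f\ge0$ on $\{q\le0\}$, then $f+\tau q\succeq0$ for some $\tau\ge0$.

Call $q_1,\dots,q_m$ *separated* if, for every nonconvex $q_i$, the matrix $A_i$ has at least two negative eigenvalues and $q_i$ has no zero in common with any other $q_j$. Every family of convex quadratics is separated. The treatment of the nonconvex functions below follows the idea of non-intersecting hollows of Yang, Anstreicher and Burer [20].

**Lemma 3.1.** *Let $q_1,\dots,q_m$ be separated, and let $f$ be a convex quadratic that is nonnegative on $K=\{\xi\mid q_i(\xi)\le0\text{ for all }i\}$. Then $f+\sum_i\tau_iq_i\succeq0$ for some $\tau\ge0$.*

*Proof.* Suppose first that $f$ is strictly convex. Let $p$ minimize $f$ over $K$, and put $O=\{f<f(p)\}$. If $O$ is empty, take $\tau=0$. If no nonconvex $q_i$ vanishes at $p$, then $p$ is a local, and hence global, minimizer subject to the convex constraints alone. Lagrangian duality then gives $\tau$.

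Otherwise $q_i(p)=0$ for some nonconvex $q_i$. Let $\Omega$ be the connected component of $\{q_i=0\}$ through $p$. All other $q_j$ are negative on $\Omega$, so $\Omega\subseteq K$ and $O\cap\Omega=\emptyset$. The convex set $O$ has $p$ in its closure and misses $K$, so its points near $p$ satisfy $q_i>0$.

We claim that $q_i>0$ on all of $O$. This is clear if $\{q_i=0\}$ is connected. If it is not, the classification of real quadrics shows that, in suitable affine coordinates, $q_i$ is a multiple of $\xi_1^2-\xi_2^2-\dots-\xi_k^2-1$. The multiple is positive because $A_i$ has two negative eigenvalues. Then $\Omega$ is the whole boundary of one component of $\{q_i>0\}$, and $O$ cannot leave that component. This proves the claim. Thus $f\ge0$ on $\{q_i\le0\}$, and the S-lemma applies.

For a general convex $f$, apply this to $f+\epsilon\|\xi\|^2$. Evaluation at $\bar\xi$ shows that the multipliers stay bounded as $\epsilon\downarrow0$, so we may pass to the limit. □

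**Theorem 3.2.** *Suppose that $q_1,\dots,q_m$ are separated, or that $m=1$. Let $u(v)=\min_{l\le L}(c_l+b_lv)$, and let $(\mu,\Sigma)$ be an interior point of $\mathcal C_\beta$. For every portfolio $x$, the worst-case value $\inf_{\pi\in D(\mu,\Sigma,\beta)}\mathsf E_\pi[u(x^{\mathrm T}\xi)]$ equals*
$$\begin{array}{ll}\max & \phi[\mu,\Sigma]-\beta^{\mathrm T}\zeta\\ \text{s.t.} & c_l+b_lx^{\mathrm T}\xi-\phi(\xi)+\sum_{i\notin S}\zeta_i+\sum_{i\in S}\tau_{S,l,i}\,q_i(\xi)\succeq0,\quad S\subseteq\{1,\dots,m\},\ l\le L,\\ & \zeta\ge0,\ \tau\ge0,\ \phi\text{ a quadratic}.\end{array}$$
*Moreover, $\mathrm{sd}(\beta)=O(2^m(n+m))$ uniformly in $\beta$.*

The constraints are jointly linear in $x$ and the other variables. Maximizing over a polyhedron of portfolios is therefore a single SDP.

*Proof.* Let $\mathcal C$ be the convex set of all $(\mu',\Sigma',\beta')$, with $\beta'\in\Re^m$, whose ambiguity set is nonempty. Mixing with a small mass $\epsilon$ at $\bar\xi$ shows that a neighborhood of $(\mu,\Sigma)$ is consistent with the levels $(1-\epsilon)\beta$. Hence $(\mu,\Sigma,\beta)$ is interior to $\mathcal C$, which is the condition for strong duality in the moment problem [15]. The worst-case value is therefore the maximum of $\phi[\mu,\Sigma]-\beta^{\mathrm T}\zeta$ subject to $\zeta\ge0$ and
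$$\phi(\xi)\le u(x^{\mathrm T}\xi)+\sum_i\zeta_i\mathbf 1_{\{q_i(\xi)>0\}}\quad\text{for all }\xi .$$
Since $\zeta\ge0$, this constraint holds if and only if, for all $S$ and $l$,
$$c_l+b_lx^{\mathrm T}\xi-\phi(\xi)+\sum_{i\notin S}\zeta_i\ge0\quad\text{whenever } q_i(\xi)\le0\text{ for all }i\in S. \tag{3.1}$$
The case $S=\emptyset$ forces $\phi$ to be concave. Consequently the left-hand side of (3.1) is convex for every $S$. Lemma 3.1, or the S-lemma when $m=1$, turns (3.1) into the stated LMIs.

With $u=0$, the same LMIs represent the cone of affine functions nonnegative on $\mathcal C$. Applying Lemma 2.3(a) to this cone gives a representation of the closure of $\mathcal C$ of size $O(2^m(n+m))$. The section of this closure at $\beta$ meets the interior of $\mathcal C$, so it equals $\mathcal C_\beta$. □

### 3.2 The Size of the Formulation

The dependence on $m$ cannot be polynomial, even if we only know that the median of each return is at most zero.

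**Proposition 3.3.** *For $m=n$, $q_i(\xi)=\xi_i$ and $\beta_i=1/2$, we have $\mathrm{sd}(\beta)\ge2^{\Omega(m^{2/13})}$.*

*Proof.* Consider the section of $\mathcal C_\beta$ where $\mu_i=\Sigma_{ii}=1/2$ for all $i$. With $B_i=\mathbf 1_{\{\xi_i>0\}}$, every distribution satisfying the chance inequalities obeys
$$\mathsf E[(\xi_i-1)^2]\ge\tfrac12+\mathsf E[(\xi_i-B_i)^2].$$
If the moments converge to a point of the section, the left-hand side tends to $1/2$, and so $\mathsf E[(\xi_i-B_i)^2]\to0$. Let $e$ be the all-ones vector. It follows that the affine map $(\mu,\Sigma)\mapsto\mathsf E[(2\xi-e)(2\xi-e)^{\mathrm T}]$ sends the section into the cut polytope $\mathrm{conv}\{\sigma\sigma^{\mathrm T}\mid\sigma\in\{\pm1\}^n\}$. Equal masses at $(e\pm\sigma)/2$ show that the map is onto. By Lee, Raghavendra and Steurer [11], every semidefinite representation of the cut polytope has size $2^{\Omega(n^{2/13})}$. □

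## 4 Two Chance Inequalities with No Semidefinite Formulation

We say that $(q_1,q_2)$ has a *concave crossing* if there are a point $p$ and a vector $h$ such that

- $q_1(p)=q_2(p)=0$, and $\nabla q_1(p),\nabla q_2(p)$ are linearly independent;
- $h$ is orthogonal to both gradients, and $h^{\mathrm T}A_1h<0$.

**Theorem 4.1.** *Suppose that $(q_1,q_2)$ has a concave crossing. Then $\mathrm{sd}(\beta_1,\beta_2,1,\dots,1)\to\infty$ as $\beta_1+\beta_2\to0$. In particular, the events admit no semidefinite formulation.*

For example, with three assets the theorem applies to
$$\mathrm{Prob}\{\|\xi\|<1\}\le\beta_1,\qquad \mathrm{Prob}\{\xi_1>0\}\le\beta_2 .$$
If the first event is replaced by $\{\|\xi\|>1\}$, then Theorem 3.2 applies instead.

We shall derive Theorem 4.1 from a statement on sums of squares. Let $K=\{q_1\le0,\ q_2\le0\}$. For $\eta\in(0,1)$, let $\mathcal F_\eta(K)$ be the set of strictly convex quadratics $f$ with
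$$(1-\eta)\min_Kf+\eta\min_{\Re^n}f\ge0 .$$
These functions are nonnegative on $K$. Let $N(\eta)$ be the least dimension of a space $V$ of functions on $K$ with $\mathcal F_\eta(K)\subseteq\mathrm{SOS}(V)$, and $\infty$ if there is no finite-dimensional one.

**Proposition 4.2.** *If $(q_1,q_2)$ has a concave crossing, then $N(\eta)\to\infty$ as $\eta\downarrow0$. In particular, there is no finite-dimensional $V$ such that $\mathrm{SOS}(V)$ contains all quadratics nonnegative on $K$.*

*Proof of Theorem 4.1.* Put $\eta=\beta_1+\beta_2<1$. A distribution satisfying the chance inequalities gives $K$ mass at least $1-\eta$. Hence $f[\mu,\Sigma]\ge0$ on $\mathcal C_\beta$ for all $f\in\mathcal F_\eta(K)$. Also $(\xi,\xi\xi^{\mathrm T})\in\mathcal C_\beta$ for all $\xi\in K$. Lemma 2.3(c) now gives $N(\eta)\le\mathrm{sd}(\beta)^2+1$. □

### 4.1 The Model Case

We first study the set
$$K_0=\{(w,y,t)\in\Re^3\mid y\le w^2,\ t\ge0\},$$
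and we write $s=w^2-y$ throughout. Two lemmas are needed. The first is a version of the closedness of positive semidefinite rank [9], and is proved in Appendix B.

**Lemma 4.3.** *(a) Let $\psi^k\to\psi$ pointwise on a set, where the maps take values in $\Re^N$ and the components of $\psi$ are linearly independent. If $G_k\succeq0$ and $(\psi^k)^{\mathrm T}G_k\psi^k\to f$ pointwise, then $f=\psi^{\mathrm T}G\psi$ for some $G\succeq0$.*

*(b) Let $X$ be countable, let $\rho:X\to(0,\infty)$, and let $V_1,V_2,\dots$ be spaces of functions on $X$ of dimension at most $N$. There is a space $V$ of dimension at most $N$ with the following property. If $f_k\to f$ pointwise, and for some constant $C$ and all large $k$ we have $f_k\in\mathrm{SOS}(V_k)$ and $f_k\le C\rho$, then $f\in\mathrm{SOS}(V)$.*

The second lemma says that, on the outside of a parabola, fractional powers of $s$ yield nothing beyond the S-lemma.

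**Lemma 4.4.** *Let $f$ be a quadratic in $(w,y)$, and let $g$ be a vector of polynomials in $w$ and $s^{1/\kappa}$, where $\kappa$ is a positive even integer. Suppose that $f=\|g\|^2$ for all $w\in\Re$ and $s>0$. Let $c$ be the coefficient of the monomial $s^{1/2}$ in $g$. Then $f-\|c\|^2(w^2-y)$ is nonnegative on all of $\Re^2$.*

*Proof.* Give $w$ weight 1 and $s$ weight 2, and let $g_\nu$ be the part of $g$ of weight $\nu$. As a polynomial in $(w,s)$, the function $f$ has weight at most 4. The leading part of a sum of squares cannot cancel, so $g_\nu=0$ for $\nu>2$.

Now restrict to $s=w^2$, that is, to $y=0$. There $\|g\|^2=f(w,0)=O(w^2)$ as $w\to\pm\infty$. Hence $g_\nu$ vanishes at both points $(w,s)=(\pm1,1)$ whenever $\nu>1$. For $1<\nu<2$ we have $g_\nu=as^{\nu/2}+bws^{(\nu-1)/2}$, so $a\pm b=0$ and $g_\nu=0$. For $\nu=2$ we have $g_2=as+bws^{1/2}+a_2w^2$, so $b=0$, $a=-a_2$ and $g_2=a_2y$. Therefore
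$$g=a_0+a_1w+a_2y+H(s),\qquad H(s)=\sum_{0<\alpha\le1/2}c_\alpha s^\alpha,\qquad c_{1/2}=c .$$
Expanding the square, we obtain
$$f-\|a_0+a_1w+a_2y\|^2=2(w^2-s)\,a_2^{\mathrm T}H+2w\,a_1^{\mathrm T}H+2a_0^{\mathrm T}H+\|H\|^2 .$$
The left-hand side contains only integer powers of $s$. Comparing the coefficients of $w^2$ and $w$ gives $a_2^{\mathrm T}H=a_1^{\mathrm T}H=0$. What remains on the right has exponents in $(0,1]$, so it equals its term of exponent one, which is $\|c\|^2s$. Thus
$$f-\|c\|^2(w^2-y)=\|a_0+a_1w+a_2y\|^2$$
on an open set, and hence everywhere. □

Let $\mathcal F$ be the cone of convex quadratics nonnegative on $K_0$. Let $\mathcal F^\circ$ consist of those that are strictly convex and positive on $K_0$. Let $X$ be the set of rational points in the interior of $K_0$.

**Proposition 4.5.** *There is no finite-dimensional space $V$ of functions on $X$ with $\mathcal F^\circ\subseteq\mathrm{SOS}(V)$.*

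*Proof.* Suppose that $V$ exists, and let $\psi=(\psi_1,\dots,\psi_N)$ be a basis. Each $f\in\mathcal F$ is a limit of elements of $\mathcal F^\circ$. By Lemma 4.3(a),
$$\text{every } f\in\mathcal F \text{ can be written as } f=\psi^{\mathrm T}G\psi\text{ with }G\succeq0. \tag{4.1}$$

*Step 1: we may take $\psi$ semialgebraic on $K_0$ and bounded on bounded sets.* The matrices $G\succeq0$ for which $\psi^{\mathrm T}G\psi$ agrees on $X$ with a quadratic form a convex cone. Choose $G_0$ of maximal rank in this cone, and let $f_0$ be the corresponding quadratic. The range of $G_0$ contains the range of every other member. After projecting $\psi$ onto this range, we may assume $G_0\succ0$.

Let $\mathcal R$ be the finite-dimensional linear space of pairs $(f,G)$, with $f$ a quadratic and $G$ symmetric, such that $f=\psi^{\mathrm T}G\psi$ on $X$. Consider the real algebraic set
$$W=\{(x,v)\mid f(x)=v^{\mathrm T}Gv\text{ for all }(f,G)\in\mathcal R\}.$$
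On $W$ we have $v^{\mathrm T}G_0v=f_0(x)$, so $v$ is bounded when $x$ is bounded. The projection of $W$ to $\Re^3$ is therefore closed. It contains $X$, and hence $K_0$. By semialgebraic choice [7, Chapter 6], there is a semialgebraic map on $K_0$ whose graph lies in $W$. Replacing $\psi$ by this map makes (4.1) hold on all of $K_0$.

*Step 2: on finitely many slices, we may take $\psi$ polynomial in $w$ and $s^{1/\kappa}$.* Fix an integer $J>9^{N^2}$, and put $t_j=64^{-j}$ for $j=1,\dots,J$.

We use Puiseux's theorem with a parameter [12], in the following form. Let a semialgebraic function of $(w,s)\in\Re\times(0,\infty)$ be bounded on bounded sets. Then for all but finitely many $w_0$ it is given, near $(w_0,0)$, by a convergent power series in $w-w_0$ and $s^{1/\kappa}$ for some integer $\kappa\ge1$.

Choose $w_0$ and an even $\kappa$ that work for all components of $\psi$ on all slices $t=t_j$. The affine map $(w,y,t)\mapsto(w+w_0,\,y+2w_0w+w_0^2,\,t)$ preserves $s$, $K_0$ and $\mathcal F$. So we may assume $w_0=0$.

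Regard each component of $\psi$ as a $J$-tuple of series, with the weights of Lemma 4.4. Their span is filtered by the lowest weight that occurs. Replace $\psi$ by a basis adapted to this filtration. Then the lowest-weight parts $\bar\psi_i$, of weights $\nu_i$, are linearly independent $J$-tuples of polynomials in $w$ and $s^{1/\kappa}$. Statement (4.1) still holds for $s>0$ in a fixed neighborhood of the origin in each slice. Moreover, as $\epsilon\downarrow0$,
$$\psi_i^\epsilon(w,s,j):=\epsilon^{-\nu_i}\psi_i(\epsilon w,\epsilon^2s,j)\longrightarrow\bar\psi_i(w,s,j).$$

If $f\in\mathcal F$, then $f(w/\epsilon,y/\epsilon^2,t)$ also belongs to $\mathcal F$. Apply (4.1) to this function and evaluate at $(\epsilon w,\epsilon^2y,t_j)$. We obtain $G_\epsilon\succeq0$ such that $f=(\psi^\epsilon)^{\mathrm T}G_\epsilon\psi^\epsilon$ at each fixed point, once $\epsilon$ is small enough. By Lemma 4.3(a), there is $G\succeq0$ with
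$$f(w,w^2-s,t_j)=\|G^{1/2}\bar\psi(w,s,j)\|^2\quad\text{for all }w\in\Re,\ s>0,\ j\le J .$$

*Step 3: the multipliers lie in a space of small dimension.* Let $c_j$ be the coefficient of $s^{1/2}$ in $\bar\psi(\cdot,\cdot,j)$. It does not depend on $f$. The space
$$\Lambda=\{(c_j^{\mathrm T}Gc_j)_{j\le J}\mid G\text{ symmetric}\}\subseteq\Re^J$$
has dimension at most $N^2$. By Step 2 and Lemma 4.4, for every $f\in\mathcal F$ there is a nonnegative vector $\lambda\in\Lambda$ with
$$f(w,y,t_j)-\lambda_j(w^2-y)\ge0\quad\text{for all }(w,y)\in\Re^2,\ j\le J. \tag{4.2}$$

*Step 4: the multipliers change at every scale.* Consider the convex quadratic
$$f_*(w,y,t)=(w-t)^2+t+y^2-y .$$
For $t\ge1/2$ we have $f_*\ge t-1/4>0$. For $0\le t\le1/2$, the identity
$$f_*=(1-2t)s+2t\left(w-\tfrac12\right)^2+\tfrac t2+(y-t)^2$$
shows that $f_*\ge0$ when $s\ge0$. Hence $f_*\in\mathcal F$.

Fix $t>0$, and suppose that $f_*-\lambda(w^2-y)\ge0$ on $\Re^2$ for some number $\lambda\ge0$. With $\delta=1-\lambda\le1$, this function equals
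$$\delta w^2-2tw+t^2+t+y^2-\delta y .$$
Its nonnegativity requires $\delta>0$ and $t^2/\delta+\delta^2/4\le t^2+t$. It follows that
$$\frac{t}{1+t}\le\delta\le2\sqrt t .$$
Thus $\lambda\in[0,1]$ in all cases, $\lambda\le1/2$ if $t\ge1$, and $\lambda\ge3/4$ if $t\le1/64$.

For $k=1,\dots,J$, the function $f_*(w,y,64^kt)$ belongs to $\mathcal F$. Let $\lambda^{(k)}\in\Lambda$ be its vector in (4.2). We have shown that $\lambda^{(k)}\in[0,1]^J$, with $\lambda^{(k)}_j\le1/2$ for $j\le k$ and $\lambda^{(k)}_j\ge3/4$ for $j>k$. So the unit ball of $(\Lambda,\|\cdot\|_\infty)$ contains $J$ points at mutual distance at least $1/4$. The open balls of radius $1/8$ around them are disjoint and lie in the ball of radius $9/8$. Comparing volumes gives $J\le9^{\dim\Lambda}\le9^{N^2}$, a contradiction. □

### 4.2 Reduction to the Model Case

*Proof of Proposition 4.2.* Scale $h$ so that $h^{\mathrm T}A_1h=-1$. Choose affine coordinates $(w,y,t,z)\in\Re^3\times\Re^{n-3}$ centered at $p$, such that $y$ and $t$ are the linear parts of $q_1$ and $-q_2$, and $h$ is the unit vector of the $w$-axis. Then
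$$q_1=y-w^2+R_1,\qquad q_2=-t+R_2,$$
where $R_1$ and $R_2$ are homogeneous of degree two and $R_1$ has no $w^2$ term.

Substitute $(\epsilon w,\epsilon^2y,\epsilon^{3/2}t,\epsilon^2z)$ for $(w,y,t,z)$. Coefficient by coefficient,
$$\epsilon^{-2}q_1=y-w^2+O(\epsilon^{1/2}),\qquad \epsilon^{-3/2}q_2=-t+O(\epsilon^{1/2}).$$
Let $K_k$ be the set $K$ in the coordinates with $\epsilon=1/k$. For each $x\in X$, we have $(x,0)\in K_k$ for all large $k$. Every limit point of a sequence of points $\xi_k\in K_k$ belongs to $K_0\times\Re^{n-3}$.

Suppose that $N(\eta_k)\le N$ for some sequence $\eta_k\to0$. The definition of $N(\eta)$ does not depend on the affine coordinates. Hence there are spaces of dimension at most $N$ on $K_k$ whose sums of squares contain $\mathcal F_{\eta_k}(K_k)$. Restrict them to the points $(x,0)\in K_k$ with $x\in X$, and extend by zero to the rest of $X$. Call the resulting spaces $V_k$.

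Take $f\in\mathcal F^\circ$ and put $F=f(w,y,t)+\|z\|^2$. Since $F$ is coercive,
$$\liminf_{k\to\infty}\ \min_{K_k}F\ \ge\ \min_{K_0}f>0 .$$
As $\min_{\Re^n}F$ is a fixed finite number, $F\in\mathcal F_{\eta_k}(K_k)$ for all large $k$. For these $k$, the function $f_k(x)=f(x)\mathbf 1_{\{(x,0)\in K_k\}}$ belongs to $\mathrm{SOS}(V_k)$, and $f_k\to f$ pointwise on $X$. Lemma 4.3(b), with $\rho(x)=1+\|x\|^2$, now gives one finite-dimensional $V$ with $\mathcal F^\circ\subseteq\mathrm{SOS}(V)$. This contradicts Proposition 4.5. □

## 5 Applications

### 5.1 A Dichotomy

**Theorem 5.1.** *Let Assumption 2.1 hold. Suppose that each $A_i$ either is positive semidefinite or has at least three negative eigenvalues. Suppose also that any two of the $q_i$ have linearly independent gradients at their common zeros. Then the events admit a semidefinite formulation if and only if no nonconvex $q_i$ has a zero in common with another $q_j$. In that case the SDP of Theorem 3.2 is exact.*

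*Proof.* If there is no such common zero, the family is separated and Theorem 3.2 applies. Otherwise let $p$ be a common zero of a nonconvex $q_i$ and some $q_j$. The vectors orthogonal to both gradients form a subspace of codimension two. It meets nontrivially a three-dimensional subspace on which $A_i$ is negative definite. This gives a concave crossing, and Theorem 4.1 applies. □

For $n\ge3$, the eigenvalue hypothesis covers every family of half-spaces, ellipsoids and exteriors of ellipsoids.

### 5.2 One Quadratic and One Linear Inequality

We can now identify what should replace the assumption $A\succeq0$ of [6].

**Theorem 5.2.** *Let $n\ge3$, let $q_1$ take both signs, and let $Q$ be the symmetric matrix with $q_1(\xi)=\hat\xi^{\mathrm T}Q\hat\xi$, where $\hat\xi=(1,\xi)$. The following are equivalent.*

*(a) For every affine $q_2$ such that Assumption 2.1 holds, the two events admit a semidefinite formulation.*

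*(b) $Q$ has exactly one negative eigenvalue.*

*Proof.* Under (b) we can write $q_1=\|R\hat\xi\|^2-(b^{\mathrm T}\hat\xi)^2$. Each region in (3.1) is then a union of at most two convex sets defined by second-order cone and linear constraints. On such a set $C$, a convex quadratic $f$ is nonnegative if and only if $f[\mu,\Sigma]\ge0$ whenever $\mu\in C$ and $\Sigma\succeq\mu\mu^{\mathrm T}$. By Lemma 2.3(a), this condition has a semidefinite representation. The rest of the proof of Theorem 3.2 is unchanged, and gives (a).

Suppose that (b) fails, so that $Q$ has at least two negative eigenvalues. On a segment joining points where $q_1$ has opposite signs there is a simple zero $p$, and so $\nabla q_1(p)\ne0$. In coordinates centered at $p$, the homogenized form is $\xi^{\mathrm T}A_1\xi+\xi_0\nabla q_1(p)^{\mathrm T}\xi$. It has exactly one more negative square than the restriction of $A_1$ to $\nabla q_1(p)^\perp$. Hence there is $h\perp\nabla q_1(p)$ with $h^{\mathrm T}A_1h<0$.

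Since $n\ge3$, we can choose $a\perp h$ linearly independent of $\nabla q_1(p)$. With $q_2(\xi)=a^{\mathrm T}(\xi-p)$, Assumption 2.1 holds and there is a concave crossing. By Theorem 4.1, (a) fails. □

### 5.3 Extending Chebyshev's Bound

In [6, Section 5.3], an SDP computes the largest probability of a half-space given the moments and one linear chance inequality. With one nonconvex inequality this can become impossible, even if the SDP only has to be correct for consistent moments.

**Corollary 5.3.** *Let $q_2$ be affine, and let $(q_1,q_2)$ have a concave crossing. Define*
$$B(\mu,\Sigma)=\sup\{\pi\{q_2\le0\}\mid\pi\in D(\mu,\Sigma,(\beta_1,1))\}.$$
*There is no $d$ such that, for every $\beta_1\in(0,1)$, the function $B$ agrees on the interior of $\mathcal C_{(\beta_1,1)}$ with the value of a minimization SDP of size $d$ in which $(\mu,\Sigma)$ enters only the objective, and affinely.*

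*Proof.* Suppose that $d$ exists, and let $\beta=(\beta_1,\beta_2)$. Let $\mathcal S$ be the set of points of $\mathcal C_{(\beta_1,1)}$ at which the SDP has value at least $1-\beta_2$. By Lemma 2.3(a) and the case $m=1$ of Theorem 3.2, it has a representation of size bounded in $\beta$.

The set $\mathcal S$ contains the interior of $\mathcal C_\beta$. At an interior point of $\mathcal S$ we have $B\ge1-\beta_2$. Mixing nearly optimal distributions with a small mass at $\bar\xi$ shows that such a point lies in $\mathcal C_\beta$. So the closure of $\mathcal S$ is $\mathcal C_\beta$, and Lemma 2.3(b) contradicts Theorem 4.1. □

### 5.4 Support Constraints and Trust-Region Problems

Theorem 3.2 relies on $\beta>0$. At level zero a chance inequality restricts the support, and nonconvex quadratics enter the dual. For a compact set $T$, the consistent moments then form the *moment hull*
$$M(T)=\mathrm{conv}\{(\xi,\xi\xi^{\mathrm T})\mid\xi\in T\}.$$
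A representation of $M(T)$ amounts to an SDP relaxation that is exact for every quadratic objective on $T$.

Such a representation is known for a ball with one cut [16], with two parallel cuts [4], and with cuts that do not intersect inside the ball [5]. For two intersecting cuts, and for two ellipsoids, the relaxations of Burer and Anstreicher [4] have gaps, although both problems can be solved to any accuracy in polynomial time [2]. The next result shows that no SDP closes these gaps in general. We are not aware of an earlier proof of either statement.

**Corollary 5.4.** *The set $M(T)$ has no semidefinite representation in either of the following cases.*

*(a) $n\ge4$ and $T=\{\xi\mid\|\xi\|\le1,\ a_1^{\mathrm T}\xi\le b_1,\ a_2^{\mathrm T}\xi\le b_2\}$, where $a_1,a_2$ are linearly independent and the two hyperplanes meet in the open ball.*

*(b) $T=\{\xi\in\Re^5\mid\sum_i\xi_i^2\le1,\ \sum_i i\,\xi_i^2\le4\}$.*

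*Proof.* (a) The section $\mathrm{tr}\,\Sigma=1$ of $M(T)$ is $M(T')$, where $T'$ is the part of $T$ on the unit sphere. Some point of $T'$ satisfies both cuts strictly, and after a rotation it is $(0,\dots,0,1)$. Write $\xi=(\xi',\xi_n)$, and use the stereographic projection
$$z=\frac{\xi'}{1-\xi_n},\qquad \xi(z)=\frac{(2z,\ \|z\|^2-1)}{1+\|z\|^2}.$$
It maps $T'$, without its pole, onto $K=\{q_1\le0,\ q_2\le0\}\subseteq\Re^{n-1}$, where $q_i(z)=(1+\|z\|^2)(a_i^{\mathrm T}\xi(z)-b_i)$. These are strictly concave quadratics.

At a point $\xi$ of the sphere lying on both hyperplanes, the vectors $\xi,a_1,a_2$ are linearly independent. Indeed, the only common point of the hyperplanes in the span of $a_1,a_2$ is the one of least norm, which lies in the open ball. Hence $q_1$ and $q_2$ have independent gradients at a common zero. Since $n-1\ge3$, this is a concave crossing.

If a quadratic $f$ is nonnegative on $K$, then $(1-\xi_n)^2f(\xi'/(1-\xi_n))$ is a quadratic nonnegative on $T'$. A representation of $M(T')$ would make all these functions sums of squares from one finite-dimensional space, by Lemma 2.3(c). Dividing the elements of that space by $1-\xi_n$ contradicts Proposition 4.2.

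(b) Take the section of $M(T)$ on which both constraints are tight in expectation. It is the moment hull of the points where both constraints are tight, that is, where
$$\xi_1^2=\xi_3^2+2\xi_4^2+3\xi_5^2-2=:-q_1,\qquad \xi_2^2=3-2\xi_3^2-3\xi_4^2-4\xi_5^2=:-q_2 .$$
Its projection onto the moments of $(\xi_3,\xi_4,\xi_5)$ is $M(K)$, with $K=\{q_1\le0,\ q_2\le0\}\subseteq\Re^3$. Both functions vanish at $(1,0,1)/\sqrt2$, where their gradients are proportional to $(1,0,3)$ and $(1,0,2)$. As $q_1$ is strictly concave, this is a concave crossing. Lemma 2.3(c) and Proposition 4.2 complete the proof. □

**Remark 5.5.** Two questions are not settled here. Theorem 4.1 shows that $\mathrm{sd}(\beta)$ is unbounded, but does not decide whether it is infinite at a fixed positive $\beta$. Also, our results do not classify all families in which some $A_i$ has just one or two negative eigenvalues. The simplest open case is a disc and a half-plane with crossing boundaries in $\Re^2$.

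## A Proof of Lemma 2.3

Let $\mathcal S$ be the projection of a set $Z$ defined by linear equations and $L(z)\succeq0$. Take $z_0$ in the relative interior of $Z$. For every $z$ in the affine hull of $Z$, the matrix $L(z)$ vanishes on the kernel of $L(z_0)$. After restricting $z$ to this affine hull and compressing $L$ to the range of $L(z_0)$, we may assume $L(z_0)\succ0$.

By strong duality, an affine function $f$ is nonnegative on $\mathcal S$ if and only if its pullback to the affine hull equals $Y\bullet L(z)+c$ for some $Y\succeq0$ and $c\ge0$. This proves (a). The closure of $\mathcal S$ consists of the points at which all these $f$ are nonnegative, so a second application of (a) gives (b).

For (c), choose a preimage $z(x)\in Z$ for each $x\in\mathcal S$, and put $B(x)=L(z(x))^{1/2}$. Then $f(x)=\|Y^{1/2}B(x)\|_F^2+c$. Take $V$ to be the span of the constant function and the entries of $B$. □

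## B Proof of Lemma 4.3

(a) Choose points $x_1,\dots,x_N$ such that the vectors $\psi(x_i)$ form a basis of $\Re^N$. There is $c>0$ such that $\sum_i\psi^k(x_i)\psi^k(x_i)^{\mathrm T}\succeq cI$ for all large $k$. Hence
$$c\,\mathrm{tr}\,G_k\le\sum_i\psi^k(x_i)^{\mathrm T}G_k\psi^k(x_i),$$
and the right-hand side is bounded. Any limit point $G$ of $(G_k)$ has the required property.

(b) Choose weights $\omega_x>0$ with $\sum_x\omega_x\rho(x)<\infty$. Let $\psi^k$ list an orthonormal basis of $V_k\cap\ell^2(\omega)$, padded with zeros to length $N$. Each component of $\psi^k(x)$ has absolute value at most $\omega_x^{-1/2}$. Since $X$ is countable, a subsequence of $(\psi^k)$ converges pointwise to some $\psi$. Let $V$ be the span of the components of $\psi$.

Suppose that $f_k\in\mathrm{SOS}(V_k)$ and $f_k\le C\rho$. Each function squared in $f_k$ then belongs to $\ell^2(\omega)$. So $f_k=(\psi^k)^{\mathrm T}G_k\psi^k$, where $G_k\succeq0$ is zero in the padded rows and columns, and
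$$\mathrm{tr}\,G_k=\sum_x\omega_xf_k(x)\le C\sum_x\omega_x\rho(x).$$
Along a further subsequence, $G_k\to G\succeq0$. Therefore $f=\psi^{\mathrm T}G\psi\in\mathrm{SOS}(V)$. □
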